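\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Spontaneous Firing of a Multistable Axon with Fast Point Channels: a Two-Term Arrhenius Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genadot and Thieullen studied averaging and normal fluctuations for a stochastic Hodgkin-Huxley cable whose ion channels are Dirac masses switching at voltage-dependent rates of order $1/\e$. We determine how long such a cable remains at rest before channel noise makes it fire. We consider a fixed number of channels, all fast, with smooth irreducible kinetics and non-degenerate currents. The equilibria of the averaged equation are assumed hyperbolic, the rest state is the lowest one, and the barrier $V$ around it is assumed finite. We prove that the mean firing time is $\exp(V/\e-W/\sqrt\e+o(1/\sqrt\e))$. The constant $W$ is given by an integral, along the optimal escape paths, of a quantity involving the square root of the tilted channel generator. In an example with one Ohmic channel, $W$ is non-zero and takes either sign according to the kinetics. An Eyring-Kramers formula with a power-law prefactor is therefore false in general for this model.
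\end{abstract}

\section{Introduction}

In \cite{GT1,GT2}, Genadot and Thieullen considered a nerve fiber carrying finitely many ion channels, which act as point sources of current and switch at rates of order $1/\e$. This is a fully coupled slow-fast Piecewise Deterministic Markov Process (PDMP) in infinite dimension, built on the model of \cite{Austin,BR}. Their results concern the averaged equation and the fluctuations around it on a bounded time interval. To write a Langevin approximation, they had to replace the Dirac masses by mollifiers.

One of the main reasons to model channel noise is that it can make a resting axon fire without any stimulus \cite{CW,FWL}. This event lies beyond the central limit theorem. We study it here, keeping the Dirac masses. Under assumptions (A1) and (A2) below (all transitions fast, non-degenerate currents, hyperbolic equilibria, finite barrier), the time $\tau^\e$ needed to go from the lowest equilibrium to another stable one satisfies
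\begin{equation}\label{law}
\log\EE(\tau^\e)=\frac V\e-\frac W{\sqrt\e}+o\Big(\frac1{\sqrt\e}\Big).
\end{equation}

In finite dimension, large deviations for fully coupled PDMPs are due to Kifer \cite{Kifer}, who also obtained the exponential order of exit times, and to Faggionato, Gabrielli and Ribezzi Crivellari \cite{FGR}; see \cite{BF} for the Hamiltonian formulation. Firing times of space-clamped neurons are computed by formal asymptotics in \cite{KN,NBK}, where it is also observed that diffusion approximations can give a wrong barrier. For spatially extended hybrid systems there are limit theorems in the number of channels \cite{Austin,RTW,FMM}, a moderate deviation principle \cite{QY} and a formal path integral \cite{Bressloff}. As far as we know, even the first term of (\ref{law}) had not been proved for the spatial model. For reaction-diffusion equations with small Gaussian noise, exit times are studied in \cite{SS}, and sharp asymptotics in the gradient case are given in \cite{BG}. These have the Eyring-Kramers form, with a prefactor which is a constant or a power of $\e$.

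The second term of (\ref{law}) is of another nature. A point channel which stays open for a time $\e$ changes its own potential by an amount of order $\sqrt\e$. Thus the slow variable, as seen by the channel, moves at a speed of order $\e^{-1/2}$, and this speed is correlated with the state of the channel. A term of the log-likelihood which is bounded in finite dimension then becomes of order $\e^{-1/2}$. Square roots of switching rates are known to appear in the mean behavior of linear gated diffusion problems \cite{Szabo,LK}, and fractional powers of a fast generator appear in the homogenization results of \cite{HL}.

To capture this term we need large deviation bounds which are accurate to $o(\sqrt\e)$ in the action, on time intervals whose length diverges. The change of measure by a Perron eigenvector is classical, and so is the general scheme for exit problems \cite{FW}. For the upper bound we do not cover the path space. A fixed point argument attaches to each trajectory a regular momentum for which an exact duality identity holds. This momentum depends on the future. We then show that one adapted momentum does almost as well on all trajectories at once, by the regret argument for online gradient methods of \cite{Zinkevich,HAK}.

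Sections \ref{Not} to \ref{Sing} contain the notations, the model and the averaged equation. The results are stated in Section \ref{Main} and proved in Section \ref{Proofs}. In Section \ref{Ex} we determine the sign of $W$ in an example.

\subsection{Notations}\label{Not}

Let $I=[0,1]$ and fix distinct points $z_1,\dots,z_N$ in $]0,1[$. The norms of $L^2(I)$ and $\mathcal C(I)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $|\cdot|$ for the maximum norm of $\R^N$ and $\|\cdot\|_2$ for the Hilbert norm of $L^2([0,T],\R^N)$. Let $\mathsf k_s(x,x')$ be the Dirichlet heat kernel of $I$ and $K(s)$ the symmetric matrix $(\mathsf k_s(z_i,z_{i'}))_{i,i'}$. The method of images and the spectral expansion give
\begin{equation}\label{K}
|K(s)|+s|K'(s)|\leq Cs^{-1/2}e^{-s},\qquad |K'(s)+\kappa(s){\rm Id}|\leq C(1\wedge s^{-3/2}),\qquad \kappa(s):=\frac{s^{-3/2}}{4\sqrt\pi}.
\end{equation}
We put $K^*f(t)=\int_0^\infty K(s)f(t+s)ds$. Given a bound $\bar G$ on the currents, our state space is
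\[
\X=\Big\{\sum_i\int_0^\infty \mathsf k_s(\cdot,z_i)j_i(-s)ds\ :\ j\text{ measurable},\ |j|\leq\bar G\Big\}.
\]
It is convex and compact in $H^1_0(I)$, because $\|\mathsf k_s(\cdot,z)\|_{H^1}\leq Cs^{-3/4}e^{-s}$. Its elements are uniformly Lipschitz, because $\int_0^\infty|\partial_x\mathsf k_s(x,z)|ds\leq C$. Balls and distances in $\X$ refer to $\|\cdot\|_\infty$ unless otherwise stated.

A \emph{path} with \emph{current} $j$, where $|j|\leq \bar G$, is an $\X$-valued mild solution of
\[
\partial_tu_t=\D u_t+\sum_ij_i(t)\delta_{z_i}
\]
with zero Dirichlet conditions. We always write $y_t=(u_t(z_i))_i$, and $\bar j,\bar y$ for the same objects attached to a path $\bar u$. The set $\X$ is invariant under this equation, and paths are $\frac12$-H\"older from time to $\mathcal C(I)$ with a common constant. If $u_0=\bar u_0$, then
\begin{equation}\label{two}
y_t-\bar y_t=\int_0^tK(t-s)(j_s-\bar j_s)ds,\qquad \|u_t-\bar u_t\|_\infty\leq\sup_{s\leq t}|y_s-\bar y_s|.
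\end{equation}
The inequality is the maximum principle between consecutive sites.

The constants $c,C>0$ and $\theta\in]0,1[$ may change from line to line. They depend neither on $\e$ nor on the length of the time interval. We write $X\lesssim Y$ for $X\leq C\log^C(1/\e)\,Y$.

\subsection{The model}\label{Mod}

The channel at $z_i$ has a state $r^\e_t(i)$ in a finite set $E$. In state $\xi$ and at potential $y$ it carries the current $G_i(\xi,y)$. The process $(u^\e,r^\e)$ is defined by
\begin{equation}\label{model}
\left\{\begin{array}{l}
\partial_tu^\e_t=\D u^\e_t+\sum_i j^\e_i(t)\delta_{z_i},\qquad j_i^\e(t)=G_i(r^\e_t(i),u^\e_t(z_i)),\\[1mm]
r^\e_t(i)\text{ jumps from $\xi$ to $\zeta$ at rate }\e^{-1}\alpha^i_{\xi\zeta}(u^\e_t(z_i)).
\end{array}\right.
\end{equation}
This is the all-fast case of \cite{GT2}. See \cite{Austin,BR} for its construction as a Markov process. Let $\Ba_i(y)$ be the generator on $E$ with rates $\alpha^i_{\xi\zeta}(y)$. We assume throughout:

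\medskip\noindent
{\bf (A1)} The rates and the currents are smooth in $y$, and the currents are bounded. Each rate is either identically zero or positive. For all $i$ and $y$, the generator $\Ba_i(y)$ is irreducible and $G_i(\cdot,y)$ is not constant on $E$.

\medskip\noindent
We take $\bar G=1+\sup|G_i|$ and $u^\e_0\in\X$. Then $u^\e$ is a path, and $y$ ranges over a bounded set in all that follows. The Ohmic currents $c_\xi(v_\xi-y)/N$ of \cite{GT2} are unbounded, but the maximum principle confines the potential to a compact interval, outside which they may be modified. The last condition of (A1) then means that at no potential of this interval do all states carry the same current. A cluster of channels at one site is covered by taking a product for $E$.

\subsection{The averaged equation and its rest state}\label{Sing}

Let $F_i(y)$ be the mean of $G_i(\cdot,y)$ under the invariant law of $\Ba_i(y)$. The averaged equation of \cite{GT1} is
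\[
\partial_tu_t=\D u_t+\sum_iF_i(u_t(z_i))\delta_{z_i}.
\]
It defines an order preserving semiflow $\Phi_t$ on $\X$, and all its equilibria belong to $\X$. An equilibrium $e$ is \emph{hyperbolic} if $0$ is not an eigenvalue of the self-adjoint operator $\D+\sum_iF_i'(e(z_i))\delta_{z_i}$. It is \emph{stable} if all eigenvalues are negative. The smallest element of $\X$ is a subsolution, so its orbit increases to a smallest equilibrium $u^-$, the \emph{rest state}. Let $D\subset\X$ be its basin of attraction. By comparison, if $x\leq x'$ in $\X$ and $x\notin D$, then $x'\notin D$.

\section{Main results}\label{Main}

\subsection{The firing time}

For $p\in\R$, let $H_i(y,p)$ be the Perron eigenvalue of $\Ba_i(y)+pG_i(\cdot,y)$, and $\varphi_i(\cdot;y,p)$ the positive right eigenvector with sum one. Let $\Ba_i^{y,p}$ be the generator with rates $\alpha^i_{\xi\zeta}(y)\varphi_i(\zeta;y,p)/\varphi_i(\xi;y,p)$, and $\nu_i^{y,p}$ its invariant law. We define
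\begin{equation}\label{Theta}
L_i(y,j)=\sup_p\,[pj-H_i(y,p)],\qquad
\Theta_i(y,p)=\frac12\,\nu^{y,p}_i\Big(G_i\cdot(-\Ba_i^{y,p})^{1/2}\,\partial_y\log\varphi_i\Big),
\end{equation}
where $(-\Ba)^{1/2}f=2\int_0^\infty\kappa(s)(f-e^{s\Ba}f)ds$ is the usual square root. For vector arguments, $H$, $L$ and $\Theta$ denote the sums over $i$.

The \emph{action} of a path is $S(u)=\int L(y_t,j_t)dt$. A path has \emph{momentum} $p$ if $j_t=\partial_pH(y_t,p_t)$. The momentum is then unique, and we put
\begin{equation}\label{SJ}
S(u)=\int\big[p_t\cdot\partial_pH(y_t,p_t)-H(y_t,p_t)\big]dt,\qquad J(u)=\int\Theta(y_t,p_t)dt,
\end{equation}
the first formula agreeing with the definition of $S$. The \emph{barrier} $V$ is the infimum of $S$ over the paths which go from $u^-$ to $\X\setminus D$ in finite time. Our second assumption is:

\medskip\noindent
{\bf (A2)} All equilibria are hyperbolic, $u^-$ is stable, and $V<\infty$.

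\medskip\noindent
There are then finitely many equilibria. If the currents are non-increasing in $y$, as Ohmic currents are, $V<\infty$ just means that $u^-$ is not the only equilibrium (Proposition \ref{finite}). An \emph{instanton} is a path on $\R$ with action $V$ which tends to $u^-$ at $-\infty$ and to another equilibrium at $+\infty$.

\begin{proposition}\label{inst}
Assume (A1) and (A2). Then $V>0$ and instantons exist. Every instanton converges exponentially fast at both ends. It has a momentum $p$, with non-negative coordinates, which solves $p=K^*[\partial_yH(y,p)]$. After a time shift,
\[
|p_t|\leq C\theta^{|t|},\qquad |p_{t+h}-p_t|\leq Ch\log(1/h)\quad(0<h\leq1/2),
\]
with constants common to all instantons. In particular the following number is finite:
\[
W=\sup\{J(u):u\text{ is an instanton}\}.
\]
\end{proposition}

Let $\FF\subset\X$ be a closed set at positive distance from $D$ which contains a neighborhood of each stable equilibrium other than $u^-$. A union of small balls around these equilibria will do. The \emph{firing time} is $\tau^\e=\inf\{t:u^\e_t\in\FF\}$.

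\begin{theorem}\label{main}
Assume (A1) and (A2). For every initial potential $u_0\in D$ and every initial state of the channels,
\[
\lim_{\e\to0}\sqrt\e\Big(\log\EE(\tau^\e)-\frac V\e\Big)=-W,
\]
and $\sqrt\e\,(\log\tau^\e-V/\e)$ converges to $-W$ in probability.
\end{theorem}

\subsection{General large deviation bounds}

Theorem \ref{main} rests on the following bounds, which need no assumption on the averaged dynamics. A path is \emph{$R$-regular} if it has a momentum such that $|p_t|\leq R$ and $|p_t-p_s|\leq R|t-s|^{1/2}$.

\begin{theorem}\label{LD}
Assume (A1). The following holds for $\e$ small enough, uniformly in $1\leq T\leq\log^3(1/\e)$ and in the initial state $(u_0,r_0)\in\X\times E^N$.

\smallskip\noindent
(i) Given $M,\eta>0$, there is $R$ such that, for every Borel set $\mathcal A\subset\mathcal C([0,T],\X)$,
\[
\e\log\PP(u^\e\in\mathcal A)\leq-\min\Big\{M,\ \inf_{\bar u}\big[S(\bar u)-\sqrt\e J(\bar u)\big]\Big\}+\e^{0.51}.
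\]
The infimum is over the $R$-regular paths from $u_0$ which have action at most $M+1$ and lie within uniform distance $\eta$ of $\mathcal A$.

\smallskip\noindent
(ii) Fix $R$. Let $\bar u$ be any path from $u_0$ and $\bar p:\R\to[-R,R]^N$ any function such that $|\bar j-\partial_pH(\bar y,\bar p)|\leq\e$ on $[0,T]$ and $|\bar p_{t+h}-\bar p_t|\leq Rh\log(1/h)$ for $h\leq1/2$. Define $\bar S,\bar J$ by the integrals (\ref{SJ}) with $(\bar y,\bar p)$. Then
\[
\Big|\e\log\PP\Big(\sup_{t\leq T}\Big|\int_0^t(j^\e_s-\bar j_s)ds\Big|<\e^{0.6}\Big)+\bar S-\sqrt\e\bar J\Big|\leq\e^{0.51},
\]
and on this event $\sup_{t\leq T}\|u^\e_t-\bar u_t\|_\infty\leq C\e^{0.3}$.
\end{theorem}

We have not tried to optimize the exponent $0.51$. What matters is that it exceeds $1/2$.

\section{Proofs}\label{Proofs}

Theorem \ref{LD} is proved in Sections \ref{Prel} to \ref{Tube}, Proposition \ref{inst} in Sections \ref{Bounded} and \ref{Inst}, and Theorem \ref{main} in Section \ref{Fire}. We drop the superscript $\e$, and also the index $i$ when we deal with one channel. We put $\gamma=\e^{-1/3}$. Whenever the symbol $\lesssim$ is used, $T\leq\log^3(1/\e)$.

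\subsection{The Hamiltonian and the kernel}\label{Prel}

The Perron eigenvalue is simple, so $H$, $\varphi$ and $\Theta$ are smooth. We have $H(y,0)=0$ and $\partial_pH=\nu^{y,p}(G)$. Moreover $\partial_p^2H=-2\nu^{y,p}(\psi\Ba^{y,p}\psi)$, where $-\Ba^{y,p}\psi=G-\partial_pH$. This is positive because $G$ is not constant. For all $p\in\R$ we then have
\begin{equation}\label{H}
c(p^2\wedge|p|)\leq H-pF\leq Cp^2,\qquad p\,\partial_pH-H\geq c(p^2\wedge1),\qquad|\partial_yH|\leq C|p|.
\end{equation}
Only the last bound, for $|p|\geq1$, needs an argument. It follows from
\[
\partial_yH=\sum_\xi\nu^{y,p}(\xi)\Big[\sum_\zeta\alpha'_{\xi\zeta}\Big(\frac{\varphi(\zeta)}{\varphi(\xi)}-1\Big)+p\,\partial_yG(\xi,y)\Big],
\]
since $|\alpha'|\leq C\alpha$ and the eigenvalue equation gives $\sum_\zeta\alpha_{\xi\zeta}\varphi(\zeta)/\varphi(\xi)\leq C(1+|p|)$.

By (\ref{H}), $L(y,j)\geq c|j-F(y)|^2$. Also $\Theta(y,0)=0$. So a path on an interval of length $T$, with momentum bounded by $R$, satisfies
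\begin{equation}\label{JS}
|J|\leq C_R\sqrt{TS},\qquad S-\sqrt\e J\geq-C_R\,\e T.
\end{equation}
For a function $q$ of time we write $\tilde q_t=\e^{-1}\int_0^\e q_{t+h}dh$.

\begin{lemma}\label{reg}
Let $f:\R\to\R^N$ be bounded and $q=K^*f$. Then $q$ is bounded and $\frac12$-H\"older. If $f$ is $\frac12$-H\"older on $\R$, then $|q_{t+h}-q_t|\leq Ch\log(1/h)$ for $h\leq1/2$. If $f$ is $\frac12$-H\"older on $[0,T]$ and zero outside, then $\|q-\tilde q\|_2\lesssim\e$ and $\|\tilde q'\|_2\lesssim1$.
\end{lemma}
\begin{proof}
With $K=0$ on $\R_-$, we have $q_{t+h}-q_t=\int_0^\infty[K(s-h)-K(s)](f_{t+s}-f_t)ds$. By (\ref{K}), the integrals of $|K(s-h)-K(s)|$ against $1$ and against $\sqrt s$ are at most $C\sqrt h$ and $Ch\log(1/h)$. This gives the first two claims. In the last case $\|f_{\cdot+s}-f\|_2\leq C\sqrt{Ts}$, hence $\|q_{\cdot+h}-q\|_2\leq C\sqrt T\,h\log(1/h)$, which gives both bounds.
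\end{proof}

\subsection{The change of measure}\label{Change}

For a path $u$ and a bounded function $p$ on $[0,T]$, put
\[
\LL(p)=\int_0^T[p_t\cdot j_t-H(y_t,p_t)]dt,\qquad Z(p)=\LL(p)-\sqrt\e\int_0^T\Theta(y_t,p_t)dt.
\]
In this section $u$ is the process (\ref{model}). An adapted Lipschitz process $p$ is \emph{admissible} if $|p_t|\leq R$ and $|p'_t|\leq R(\gamma+(t+\e)^{-1})$, for some $R$ independent of $\e$. Let $\hat y_t$ be the vector of values of $e^{\e^2\D}u_t$ at the sites. Since $u_t$ is Lipschitz, $|\hat y_t-y_t|\leq C\e$. Let $\QQ$ be the law on $[0,T]$ obtained by multiplying the rate from $\xi$ to $\zeta$ in (\ref{model}), for each channel, by $\varphi(\zeta;\hat y_t,p_t)/\varphi(\xi;\hat y_t,p_t)$.

Let $\Omega_1$ be the event that there are at most $\e^{-1}\log^4(1/\e)$ jumps before $T$. By comparison with a Poisson process, its complement has probability at most $\exp(-\e^{-1}\log^4(1/\e))$ under $\PP$ and under $\QQ$.

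\begin{proposition}\label{like}
Let $p$ be admissible and write $\e\log\frac{d\QQ}{d\PP}=Z(p)+\mathcal R$. Then $|\mathcal R|\lesssim\sqrt\e$ on $\Omega_1$, and
\[
\QQ(\Omega_1\cap\{|\mathcal R|>\e^{0.515}\})\leq\exp(-\e^{-0.8}).
\]
Consequently, for $x\leq\log^4(1/\e)$,
\begin{equation}\label{cheb}
\PP(Z(p)\geq x)\leq3\exp\big(-(x-\e^{0.515})/\e\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Girsanov's formula.} Write $\varphi_t=\varphi(\cdot;\hat y_t,p_t)$. One channel contributes to $\log(d\QQ/d\PP)$ the quantity
\[
\sum_{t\leq T}\log\frac{\varphi_t(r_t)}{\varphi_t(r_{t-})}-\frac1\e\int_0^T\frac{\Ba(y_t)\varphi_t}{\varphi_t}(r_t)dt.
\]
By the eigenvalue equation, the integrand equals $H(y_t,p_t)-p_tj_t+O(\e)$. Put $\omega_t=\partial_y\log\varphi(r_t;\hat y_t,p_t)$. By the chain rule, the sum equals $-\int_0^T\omega_t\hat y'_tdt+O(1+\int_0^T|p'_t|dt)$. Therefore
\[
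\Big|\mathcal R+\sqrt\e\sum_iX_i\Big|\lesssim\e^{2/3},\qquad\text{where}\quad X=\int_0^T\big[\sqrt\e\,\omega_t\hat y'_t-\Theta(y_t,p_t)\big]dt
\]
for each channel.

\emph{Step 2: short and long lags.} Extend $j$ to negative times by a history representing $u_0\in\X$. Then $\hat y_t=\int_0^\infty K(s+\e^2)j_{t-s}ds$, so that $\hat y'_t=-\int_0^\infty K'(s+\e^2)(j_t-j_{t-s})ds$. By (\ref{K}) and a change of scale, for each channel,
\[
\sqrt\e\,\hat y'_t=\int_0^\infty\kappa(s+\e)(j_t-j_{t-\e s})ds+O(\sqrt\e).
\]
We have $|j_t-j_{t-\e s}|\leq C\sqrt{\e s}$, unless $t<\e s$ or the channel jumps in $]t-\e s,t]$. Hence, on $\Omega_1$,
\[
\int_0^T|j_t-j_{t-\e s}|dt\lesssim1\wedge(s+\sqrt{\e s}).
\]
This gives $|X|\lesssim1$ on $\Omega_1$, which is the first claim.

Let $\delta=\e^{0.04}$. The same estimate shows that the lags $s\notin[\delta,1/\delta]$ contribute $\lesssim\sqrt\delta$. On the other hand, by (\ref{Theta}),
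\begin{equation}\label{Theta2}
\Theta(y,p)=\int_0^\infty\kappa(s)\,\EE\big[\partial_y\log\varphi(\xi_s;y,p)\,(G(\xi_s,y)-G(\xi_0,y))\big]ds,
\end{equation}
where $(\xi_s)$ is the stationary chain with generator $\Ba^{y,p}$. The expectation is $O(s\wedge1)$. So the integral $\Theta^\delta$ restricted to $[\delta,1/\delta]$ differs from $\Theta$ by $O(\sqrt\delta)$. Replacing $\kappa(s+\e)$ by $\kappa(s)$ on $[\delta,1/\delta]$ costs $O(T\e\delta^{-3/2})$. Thus $|X-X^\delta|\lesssim\e^{0.02}$ on $\Omega_1$, where
\[
X^\delta=\int_0^T\Big[\int_\delta^{1/\delta}\kappa(s)\,\omega_t\,(j_t-j_{t-\e s})ds-\Theta^\delta(y_t,p_t)\Big]dt.
\]

\emph{Step 3: intermediate lags.} The integrand of $X^\delta$ is bounded by $C\delta^{-1/2}$. Cut $[0,T]$ into blocks of length $b=\e^{0.9}$. The last incomplete block and the blocks starting before $\e^{1/3}$ contribute $O(\e^{1/3}\delta^{-1/2})$. Let $Y$ be the contribution of any other block, and condition under $\QQ$ on the past at its starting time $t_0$.

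On the block, $(y,\hat y,p)$ is within $C(\sqrt b+\gamma b)\leq C\e^{0.45}$ of $(y_{t_0},y_{t_0},p_{t_0})$. So the channel can be coupled with the chain of generator $\e^{-1}\Ba^{y_{t_0},p_{t_0}}$ in such a way that they agree on the block, except with probability $C\e^{0.45}b/\e=C\e^{0.35}$. Discard the first $\e/\delta$ units of time, a fraction $\e^{0.06}$ of the block. For the remaining $t$, the time $t-\e s$ lies in the block, and the law of the frozen chain at that time is within $Ce^{-c(t-\e s-t_0)/\e}$ of its invariant law. By (\ref{Theta2}), the conditional mean of $Y$ is bounded in absolute value by
\[
Cb\,\delta^{-1/2}\big(\e^{0.45}+\e^{0.35}+\e^{0.06}+\e/b\big)\leq Cb\,\e^{0.04}.
\]
Since $|Y|\leq Cb\delta^{-1/2}$, Azuma's inequality gives
\[
\QQ(|X^\delta|>2\e^{0.02})\leq2\exp\big(-c\,\e^{0.04}\delta/(Tb)\big)=2\exp(-c\,\e^{-0.82}/T).
\]
Outside these $N$ events, $|\mathcal R|\lesssim\e^{0.52}$ on $\Omega_1$. This is the second claim.

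Finally, $\PP(\Omega_1\cap\{Z(p)\geq x\})\leq e^{-x/\e}\,\EE_\QQ(e^{-\mathcal R/\e}1_{\Omega_1})$. By the two claims this expectation is at most $\exp(\e^{0.515}/\e)+1$, and (\ref{cheb}) follows.
\end{proof}

\subsection{The upper bound}\label{Upper}

The next lemma is deterministic. It attaches a regular path to an arbitrary one.

\begin{lemma}[Shadowing]\label{shadow}
Given $M,\eta>0$, there are $\Lambda,R\geq1$ with the following property. For any $T\geq1$ and any path $u$ on $[0,T]$, there is an $R$-regular path $\bar u$ from $u_0$ with momentum $p=K^*f$, where $f$ is bounded and $\frac12$-H\"older with constant $R$ on $[0,T]$ and zero outside, such that either $\LL(p)\geq M+1$, or
\begin{equation}\label{dual}
\LL(p)=S(\bar u)+\Lambda\|y-\bar y\|_2^2<M+1\qquad\text{and}\qquad\sup_{t\leq T}\|u_t-\bar u_t\|_\infty\leq\eta.
\end{equation}
Here $\LL$ is computed along $u$.
\end{lemma}

\begin{proof}
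Let $\chi:\R_+\to[0,1]$ be continuous, equal to $1$ on $[0,M+1]$ and to $0$ beyond $M+2$. Given $p\in\mathcal C([0,T],\R^N)$, let $\bar u$ be the path from $u_0$ with momentum $p$, and put
\[
c_i=\int_0^1\frac{\partial_yH_i(\bar y_i+s(y_i-\bar y_i),p_i)}{p_i}ds.
\]
This is a smooth function of $(y_i,\bar y_i,p_i)$, including at $p_i=0$. By (\ref{H}) it is bounded independently of $p$. Let $p^\sharp$ solve the linear backward Volterra equation
\begin{equation}\label{adj}
p^\sharp=K^*f,\qquad f_i=\big[c_ip_i^\sharp+\Lambda\chi(S(\bar u))(y_i-\bar y_i)\big]1_{[0,T]}.
\end{equation}
By Gronwall's lemma for weakly singular kernels, the map $p\mapsto p^\sharp$ is continuous. By the same lemma and Lemma \ref{reg}, its range is bounded in $\mathcal C^{1/2}$. Schauder's theorem gives a fixed point $p$. It satisfies $S(\bar u)<M+2$, since otherwise $\chi=0$, hence $p=0$ and $S(\bar u)=0$.

We now bound $p$ independently of $T$. By (\ref{H}), the set $B=\{t:|p_t|>1\}$ has measure at most $C(M+2)$. By (\ref{K}) and (\ref{adj}),
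\[
|p_t|\leq C\Lambda+C_1\int_{B\cap[t,T]}(s-t)^{-1/2}|p_s|ds.
\]
Split $[0,T]$ into intervals, each meeting $B$ in a set of measure at most $(4C_1)^{-2}$. The number of intervals needed is bounded in terms of $M$. The contribution of each interval to the last term is at most half the supremum of $|p|$ on it. A backward induction over the intervals bounds $p$. Then $f$ is bounded, $p$ is $\frac12$-H\"older by Lemma \ref{reg}, and so is $f$ on $[0,T]$. This defines $R$.

By (\ref{two}), (\ref{adj}) and the definition of $c_i$,
\[
\int_0^Tp\cdot(j-\bar j)dt=\int_0^Tf\cdot(y-\bar y)dt=\int_0^T[H(y,p)-H(\bar y,p)]dt+\Lambda\chi\|y-\bar y\|^2_2.
\]
That is, $\LL(p)=S(\bar u)+\Lambda\chi\|y-\bar y\|_2^2$. If $\LL(p)<M+1$, then $\chi=1$ and $\|y-\bar y\|_2^2\leq(M+1)/\Lambda$. H\"older continuity gives $\sup|y-\bar y|^4\leq C\|y-\bar y\|_2^2$. We conclude by (\ref{two}), choosing $\Lambda$ large.
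\end{proof}

The momentum of Lemma \ref{shadow} is not adapted, so it cannot be used in (\ref{cheb}). We replace it by one produced by gradient ascent.

\begin{proof}[Proof of Theorem \ref{LD}(i)]
Take $\Lambda,R$ from Lemma \ref{shadow} and $c_0>0$ such that $\partial_p^2H_i\geq4c_0$ for $|p|\leq R$. Put $\beta_t=(\e+c_0t)\wedge\e^{1/3}$. For each channel, let $\hat p$ solve
\[
\beta_t\,\hat p'_t=j_t-\partial_pH(y_t,\hat p_t),\qquad\hat p_0=0,
\]
with reflection at the ends of $[-R,R]$. The process $\hat p$ is admissible.

Let $q$ be any Lipschitz function with values in $[-R,R]$, and $v=q-\hat p$. Reflection only acts when $(j-\partial_pH(y,\hat p))v\leq0$. Hence, almost everywhere,
\[
(j-\partial_pH(y,\hat p))\,v\leq\beta\hat p'v=\beta q'v-\tfrac12\beta(v^2)'.
\]
By strong concavity and an integration by parts, the channel contributes to $\LL(q)-\LL(\hat p)$ at most
\[
\tfrac12\e v_0^2+\int_0^T\big[\beta q'v+\tfrac12\beta'v^2-2c_0v^2\big]dt\leq C\e+\int_0^T\big[C\e^{2/3}q'^2-c_0v^2\big]dt.
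\]
Now fix a realization of $u$, let $\bar u$ and $p$ be given by Lemma \ref{shadow}, and take $q=\tilde p$. By Lemma \ref{reg}, for small $\e$,
\[
\LL(\hat p)\geq\LL(p)+c_0\|p-\hat p\|_2^2-\e^{0.6}.
\]
If $\LL(p)\geq M+1$, this gives $Z(\hat p)\geq M$. Otherwise (\ref{dual}) holds. Since
\[
\sqrt\e\int_0^T|\Theta(y,\hat p)-\Theta(\bar y,p)|dt\leq\Lambda\|y-\bar y\|^2_2+c_0\|p-\hat p\|_2^2+C\e T,
\]
we obtain $Z(\hat p)\geq S(\bar u)-\sqrt\e J(\bar u)-2\e^{0.6}$. So on the event $\{u\in\mathcal A\}$, the variable $Z(\hat p)$ is at least the minimum in the statement, less $2\e^{0.6}$. It remains to apply (\ref{cheb}).
\end{proof}

\subsection{The probability of a tube}\label{Tube}

\begin{proof}[Proof of Theorem \ref{LD}(ii)]
Let $w_t=\int_0^t(j-\bar j)ds$, and let $\sigma$ be the first time at which $|w|=\e^{0.6}$. The event under study is $\{\sigma>T\}$. In (\ref{two}), split the integral at the lag $\e^{0.6}$ and integrate by parts over the longer lags. This gives $|y_t-\bar y_t|\leq C\e^{0.3}$ for $t\leq\sigma$, and hence the last claim of the statement.

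\emph{Step 1: the likelihood on the tube.} Let $q=K^*[\partial_yH(\bar y,\bar p)1_{[0,T]}]$. On $\{\sigma>T\}$, a Taylor expansion in $y$ and (\ref{two}) give
\[
\LL(\bar p)=\bar S+\int_0^T(\bar p-q)\cdot w'\,dt+O(T\e^{0.6}).
\]
Denote by $p^0$ the average $\tilde{\bar p}$, so that $|p^0-\bar p|\lesssim\e$ and $|(p^0)'|\lesssim1$. Replace $\bar p,q$ by $p^0,\tilde q$ and integrate by parts. By Lemma \ref{reg}, the integral is $\lesssim\e^{0.6}$ in absolute value. Therefore
\begin{equation}\label{Z0}
|Z(p^0)-\bar S+\sqrt\e\bar J|\lesssim\e^{0.6}\qquad\text{on }\{\sigma>T\}.
\end{equation}
With (\ref{cheb}), this gives the upper bound.

For the lower bound we use the admissible feedback $p_t=p^0_t-\gamma w_{t\wedge\sigma}$. By concavity, on $\{\sigma>T\}$,
\[
\LL(p)-\LL(p^0)\leq-\gamma\int_0^Tw\cdot w'dt-\gamma\int_0^Tw\cdot(\bar j-\partial_pH(y,p^0))dt\leq CT\gamma\e^{0.9}.
\]
Also $|p-p^0|\leq\gamma\e^{0.6}$. Hence $Z(p)\leq\bar S-\sqrt\e\bar J+\e^{0.55}$ on $\{\sigma>T\}$. By Proposition \ref{like}, it is now enough to prove that $\QQ(\sigma>T)\to1$ for the measure $\QQ$ attached to $p$.

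\emph{Step 2: the feedback keeps the process in the tube.} Consider one channel, and put $n_t=\int_0^t(j-\partial_pH(y,p))ds$. Cut time into blocks of length $\e^{2/3}$. On each block, $y$, $\hat y$ and $p$ vary by $O(\e^{1/3})$. Apply Dynkin's formula under $\QQ$ to the centered solution $\psi$ of $-\Ba^{y,p}\psi=G-\partial_pH$, with $(y,p)$ frozen at the start of the block. Summing over blocks, we get
\[
n_t-n_s=\mathsf M_t-\mathsf M_s+O(\e+\e^{1/3}(t-s)),
\]
where $\mathsf M$ is a martingale, the compensated sum of jumps of size $O(\e)$ occurring at rate $O(1/\e)$. By the Burkholder-Davis-Gundy inequality, the oscillation of $n$ over an interval of length $1/\gamma$ is $O(\e^{2/3})$ in every $L^k(\QQ)$. A union bound shows that, with $\QQ$-probability tending to one,
\begin{equation}\label{noise}
|n_t-n_s|\leq\e^{0.63}(1+\gamma(t-s))\qquad\text{for all }s\leq t\leq T\text{ and all channels}.
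\end{equation}
Since $\partial_p^2H\geq c$, before $\sigma$ each coordinate satisfies $w'=n'-\gamma A_tw+O(\e^{0.3})$ with $A_t\geq c$. Suppose that $\sigma\leq T$, and that some coordinate equals, say, $+\e^{0.6}$ at time $\sigma$. Let $s$ be the last time before $\sigma$ at which it equals $\e^{0.6}/2$. As $\gamma\e^{0.6}\gg\e^{0.3}$,
\[
n_\sigma-n_s\geq\tfrac12\e^{0.6}+\tfrac c4\gamma\e^{0.6}(\sigma-s).
\]
This contradicts (\ref{noise}) for small $\e$.
\end{proof}

\subsection{Paths of bounded action}\label{Bounded}

From now on we assume (A2) and take $M=V+1$. Put $\varsigma(x)=\sin\pi x$. The difference of two solutions with a Lipschitz reaction term solves an equation of the form
\[
\partial_tv=\D v+\sum_i\big(c_i(t)v_t(z_i)+f_i(t)\big)\delta_{z_i},\qquad|c_i|\leq C_0.
\]
We use the following form of the strong maximum principle.

\begin{lemma}\label{comp}
If $v_0\geq0$ and $f\geq0$, then $v\geq0$. Let $a,a'\geq0$. If $v_0\geq a\varsigma-w$, and $f_i\geq a'$ on $[0,1]$ for all $i$, then $v_1\geq(c(a+a')-C\|w\|)\varsigma$.
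\end{lemma}
\begin{proof}
The self-adjoint operators $\D\pm C_0\sum_i\delta_{z_i}$ generate positive semigroups. By Picard iteration, a solution with non-negative data lies between the solutions for $c_i=-C_0$ and $c_i=C_0$. Both semigroups map $L^2$ boundedly into Lipschitz functions vanishing at the boundary, and their ground states are comparable to $\varsigma$. So they are intrinsically ultracontractive, and by \cite{DS} their kernels are bounded above and below by multiples of $\varsigma(x)\varsigma(x')$ for $t\in[1/2,1]$. The claims follow by linearity.
\end{proof}

Let $U(x)$ be the infimum of the action of paths from $x$ to $\X\setminus D$. Thus $U(u^-)=V$, and $U(e)=0$ at the other equilibria. Along any path,
\begin{equation}\label{DPP}
U(u_s)\leq S_{[s,t]}+U(u_t),
\end{equation}
where $S_{[s,t]}$ is the action on $[s,t]$.

\begin{lemma}\label{U}
The function $U$ is non-increasing. For $x$ near an equilibrium $e$, $|U(x)-U(e)|\leq C\|x-e\|^2$.
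\end{lemma}
\begin{proof}
For $\lambda\geq0$, the largest current whose cost is at most $\lambda$ is
\[
j^+_i(y,\lambda)=\inf_{p>0}\frac{H_i(y,p)+\lambda}p.
\]
By (\ref{H}), it is Lipschitz in $y$ uniformly in $\lambda$, and $j^+_i\geq F_i+c\sqrt\lambda$ for $\lambda\leq1$. Given a path $u$ of finite action, put $\lambda_i(t)=L_i(y_i(t),j_i(t))$. Call \emph{copy} of $u$ any path $\bar u$ with currents $j_i^+(\bar y_i(t),\lambda_i(t))$. A copy costs no more than $u$, and $\bar u-u$ solves the equation of Lemma \ref{comp} with $f\geq0$. So a copy which starts above $u$ remains above it. This proves monotonicity.

Let $\delta=\|x-e\|$. Call \emph{kick} the use of the currents $j_i^+(\cdot,A^2\delta^2)$ during one unit of time, where $A$ is a large constant. Its cost is at most $NA^2\delta^2$. By Lemma \ref{comp}, a kick from $x$ ends above $e$, so $U(x)\leq U(e)+C\delta^2$.

Conversely, a kick from $e$ ends above $e+cA\delta\varsigma$. From there start a copy of a path $u$ from $x$ to $\X\setminus D$, which we prolong by the averaged flow. By Lemma \ref{comp}, the copy lies above $u$ from time $1$ on. Hence $U(e)\leq U(x)+C\delta^2$.
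\end{proof}

Let $d(x)$ be the $L^2$ distance from $x$ to the set of equilibria. For a path $u$ and an integer $k$, put $d_k=d(u_k)$ and $a_k=S_{[k,k+1]}$. We have $v(z)^2\leq2\|v\|\|v'\|$ on $H^1_0$, and $|j-F(y)|^2\leq CL(y,j)$. The energy estimate and the smoothing of the heat semigroup then give
\begin{equation}\label{stab}
\sup_{s\leq1}\|u_{k+s}-\Phi_sx\|\leq C(\|u_k-x\|+\sqrt{a_k}),\qquad\sup_{1/2\leq s\leq2}\|\Phi_sx-\Phi_sx'\|_{H^1}\leq C\|x-x'\|.
\end{equation}
Near $u^-$, the map $\Phi_1$ reduces the $L^2$ distance to $u^-$ by a factor less than one. Together with (\ref{stab}), this gives:
\begin{equation}\label{small}
\begin{array}{c}\text{for $u_0\in D$ and $\eta>0$, every path from $u_0$ with small enough action}\\ \text{remains within $\eta$ of $\Phi_tu_0$ at all times.}\end{array}
\end{equation}
In particular $V>0$.

Fix $\eta_0>0$ so small that, on the closed ball $B_e$ of radius $\eta_0$ around each equilibrium $e$, Lemma \ref{U} applies, $|U-U(e)|\leq V/3$ and $d=\|\cdot-e\|$. We also require these balls to be disjoint and $B_{u^-}\subset D$. A \emph{stay} at $e$, of length $m$ and radius $\eta$, is an interval $[k,k+m]$ with integer ends on which $\|u_t-e\|_\infty\leq\eta$. The radius is $\eta_0$ unless specified. The \emph{midpoint} of the stay is $k+\lfloor m/2\rfloor$. For a stay $I_1=[k,k+m]$ we write $I_1^l=[k+l,k+m-l]$.

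\begin{lemma}\label{stay}
Let $u$ be a path with action at most $M+1$.

\noindent(a) For each $\eta>0$ there is an integer $n_\eta$, independent of $u$ and $m$, such that every interval of length $n_\eta m$ with integer ends contains a stay of length $m$ and radius $\eta$.

\noindent(b) Let $I_1,I_2$ be stays of length $m$, possibly equal, and let $q(l)$ be the sum of $d_k^2$ over the four ends of $I_1^l$ and $I_2^l$. Suppose that for some $\Xi\geq0$ the action on $I_1^l\cup I_2^l$ is at most $\Xi+Cq(l)$ for all integers $0\leq l<m/2$. Then $d_k^2\leq C(\Xi+\theta^m)$ at both midpoints.
\end{lemma}

\begin{proof}
The averaged equation is the $L^2$ gradient flow of $\mathcal E(x)=\frac12\|x'\|^2-\sum_i\int_0^{x(z_i)}F_i$. On $\X$ we have $\|\mathcal E'(x)\|_{H^{-1}}\geq c\,d(x)$, by hyperbolicity near the equilibria and by compactness elsewhere. Hence $\frac d{dt}\mathcal E(\Phi_tx)\leq-c\,d(\Phi_tx)^2$.

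Put $\Gamma=\mathcal E\circ\Phi_1$, and let $b_k$ be the $H^1$ distance from $\Phi_2u_k$ to the set of equilibria. By (\ref{stab}), $b_k\leq Cd(\Phi_su_k)$ for $s\in[1,3/2]$, so $\mathcal E(\Phi_2u_k)\leq\Gamma(u_k)-cb_k^2$. By (\ref{stab}) again, $\|\Phi_1u_{k+1}-\Phi_2u_k\|_{H^1}\leq C\sqrt{a_k}$. As $\mathcal E'$ is Lipschitz on $\X$ from $H^1$ to $H^{-1}$,
\[
\Gamma(u_{k+1})\leq\mathcal E(\Phi_2u_k)+Cb_k\sqrt{a_k}+Ca_k\leq\Gamma(u_k)-cb_k^2+Ca_k.
\]
Moreover $d_{k+2}\leq b_k+C\sqrt{a_k}+C\sqrt{a_{k+1}}$. Summing, we obtain for integers $k_1<k_2$
\begin{equation}\label{lyap}
c\sum_{k=k_1+2}^{k_2}d_k^2\leq\Gamma(u_{k_1})-\Gamma(u_{k_2})+CS_{[k_1,k_2]}.
\end{equation}
Note also that $|\Gamma(x)-\mathcal E(e)|\leq C\|x-e\|^2$ for each equilibrium $e$.

(a) By (\ref{lyap}), $\sum_k(d_k^2+a_k)\leq C$. So at most $C/\delta^2$ indices satisfy $d_k^2+a_k>\delta^2$. For small $\delta$, (\ref{stab}) and the compactness of $\X$ show that on any run of other indices the path remains within $\eta$ of one equilibrium.

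(b) Let $h(l)=\sum_{k\in I_1^l}d_k^2+\sum_{k\in I_2^l}d_k^2$. Then $h(0)\leq C$ and $q(l)\leq h(l)-h(l+2)$. Applying (\ref{lyap}) to $I_1^l$ and $I_2^l$ gives
\[
h(l+2)\leq C(\Xi+q(l))\leq C\big(\Xi+h(l)-h(l+2)\big).
\]
Hence $h(l)\leq C(\Xi+\theta^l)$ for $l\leq m/2$.
\end{proof}

\subsection{Instantons}\label{Inst}

An \emph{$m$-transition} is a path on a bounded interval, with action at most $M+1$, which has a stay of length $m$ at $u^-$ and later a stay of length $m$ at another equilibrium.

\begin{lemma}\label{trans}
An $m$-transition has action $S\geq V-C\theta^m$. Suppose that $\Xi_0=(S-V)_++\theta^m$ is small enough, and let $k_0$ be the last integer at which the accumulated action is at most $V/2$. Then $k_0$ lies between the midpoints $k_1,k_2$ of the two stays, and the action outside $[k_0-l,k_0+l]$ is at most $C(\Xi_0+\theta^l)$ for all $l\geq0$. Moreover $u_k\notin B_e$ for $k_1\leq k\leq k_0$ and $e\neq u^-$, and $u_k\notin B_{u^-}$ for $k_0<k\leq k_2$.
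\end{lemma}

\begin{proof}
Let $I_1,I_2$ be the two stays. By (\ref{DPP}) and Lemma \ref{U}, the action between $I_1^l$ and $I_2^l$ is at least $V-Cq(l)$. So Lemma \ref{stay}(b) applies with $\Xi=(S-V)_+$, and $d_{k_1}^2+d_{k_2}^2\leq C\Xi_0$. It follows that $S\geq V-C\Xi_0$. This proves the first claim, because $\Xi_0=\theta^m$ when $S\leq V$.

Let $s(k)$ be the action accumulated up to time $k$. Applying (\ref{DPP}) on $[k_1,k]$ and on $[k,k_2]$ gives
\begin{equation}\label{calib}
|U(u_k)-V+s(k)|\leq C\Xi_0,\qquad k_1\leq k\leq k_2.
\end{equation}
In particular $s(k_1)\leq C\Xi_0$ and $s(k_2)\geq V-C\Xi_0$, so $k_1\leq k_0<k_2$. The last claim follows from (\ref{calib}) and the choice of $\eta_0$.

By (\ref{calib}) and Lemma \ref{U}, each stay contained in $[k_1,k_2]$ satisfies the hypothesis of Lemma \ref{stay}(b) with $\Xi=C\Xi_0$. We may assume that $l$ is a large integer. If $k_0-l\geq k_1$, then $[k_0-l,k_0]$ contains a stay of length $\lfloor l/n_{\eta_0}\rfloor$, necessarily at $u^-$. At its midpoint $U\geq V-C(\Xi_0+\theta^l)$, and (\ref{calib}) gives $s(k_0-l)\leq C(\Xi_0+\theta^l)$. If $k_0-l<k_1$, the same bound follows from $s(k_1)\leq C\Xi_0$.

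On the other side, if $k_0+l\leq k_2$, the interval $[k_0+1,k_0+l]$ contains a stay at some $e\neq u^-$, at whose midpoint $U\leq C(\Xi_0+\theta^l)$. Thus $s(k_0+l)\geq V-C(\Xi_0+\theta^l)$. If $k_0+l>k_2$, we use $s(k_2)\geq V-C\Xi_0$. Since $S\leq V+\Xi_0$, the lemma is proved.
\end{proof}

\begin{lemma}\label{compact}
Let $u^n$ be $m_n$-transitions on intervals of length $T_n$, with $m_n\to\infty$ and $\limsup S(u^n)\leq V$. Assume that each $u^n$ is made of at most two $R$-regular pieces. After time shifts, a subsequence converges locally uniformly to an instanton $u$ with a bounded momentum. If moreover $T_n^2\,\Xi_0(u^n)\to0$, then $J(u^n)\to J(u)$ along this subsequence.
\end{lemma}

\begin{proof}
Shift time so that $k_0=0$. The time intervals then exhaust $\R$. By Ascoli's theorem, along a subsequence the paths converge locally uniformly and the momenta converge almost everywhere. The limit is a path $u$ with a momentum bounded by $R$, and the integrals (\ref{SJ}) converge on bounded intervals. By Lemma \ref{trans}, $S(u^n)\to V$ and no action escapes to infinity, so $S(u)=V$. By (\ref{lyap}) and (\ref{stab}), $u$ tends to an equilibrium at each end. By the last claim of Lemma \ref{trans}, this equilibrium is $u^-$ at $-\infty$ and is not $u^-$ at $+\infty$.

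Finally, apply (\ref{JS}) on unit intervals. The part of $J(u^n)$ coming from outside $[-l,l]$ is bounded by $C\sum_{|k|\geq l}\sqrt{a_k}\leq C\theta^l+CT_n\sqrt{\Xi_0(u^n)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inst}]
We use Lemma \ref{shadow} with $\eta=\eta_0/2$. By the definition of $L$, we have $\LL(p)\leq S(u)$ for every $p$. So (\ref{dual}) holds whenever $S(u)\leq M$.

Take a path from $u^-$ to $\X\setminus D$ with action at most $V+1/n$. Prolong it by $u^-$ in the past and by the averaged flow in the future, until it has at each end a stay of length $n$ and radius $\eta_0/2$. Its shadow is an $R$-regular $n$-transition with action at most $V+1/n$. By Lemma \ref{compact}, an instanton exists.

Now let $u$ be any instanton, and let $\bar u^n$ be the shadow of its restriction to $[-n,n]$, with momentum $p^n$. It is an $m_n$-transition with $m_n\to\infty$. By (\ref{dual}) and Lemma \ref{trans},
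\[
\Lambda\|y-\bar y^n\|_2^2\leq V-S(\bar u^n)\leq C\theta^{m_n}.
\]
Thus $\bar u^n-u\to0$ uniformly. Along a subsequence, $p^n$ converges locally uniformly to some $p$. Passing to the limit in the equation of $\bar u^n$ and in (\ref{adj}), we see that $u$ is $R$-regular with momentum $p=K^*[\partial_yH(y,p)]$. Lemma \ref{reg} gives the modulus of continuity of $p$.

Apply Lemma \ref{trans} to $u$ on $[-n,n]$ and let $n\to\infty$. After a time shift, this gives $a_k\leq C\theta^{|k|}$. By (\ref{H}) and H\"older continuity, $\sup_{[k,k+1]}|p|^4\leq Ca_k$, which is the decay of $p$. For large $l$, (\ref{lyap}) gives $\sum_{k\geq l+2}d_k^2\leq C(d_l^2+\theta^l)$ and $\sum_{k\leq-l}d_k^2\leq C(d_{-l}^2+\theta^l)$. Hence $d_k$ decays exponentially. So does the uniform distance to the two limits, by (\ref{stab}) and the Lipschitz bound on $\X$.

Suppose that some coordinate of $p$ takes negative values. In the definition of a copy of $u$, replace $\lambda_i$ by $\lambda_i1_{\{p_i\geq0\}}$. The total cost becomes some $V'<V$. The copy started from $u_{-n}$ still lies above $u$, because $j_i\leq F_i(y_i)$ where $p_i<0$. Therefore $U(u_{-n})\leq V'+U(u_n)$. Letting $n\to\infty$ gives $V\leq V'$, a contradiction.
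\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{Fire}

Fix $\delta>0$ and put $m=\lceil\log^2(1/\e)\rceil$. Then $\theta^m$ is smaller than any power of $\e$.

\medskip\noindent\emph{Upper bound on $\tau^\e$.} Let $u^*$ be an instanton with $J(u^*)\geq W-\delta$, with current $j^*$ and momentum $p^*$. From an arbitrary point of $\X$ we build a pair $(\bar u,\bar p)$ as in Theorem \ref{LD}(ii), which ends close to a stable equilibrium other than $u^-$. We take $\bar p=0$ unless stated otherwise.

First follow the averaged flow. By Lemma \ref{stay} with $\Xi=0$, within a time $Cm$ it comes within $\e^2$ of an equilibrium $e$. If $e$ is stable and different from $u^-$, we stop. There are two other cases.

If $e=u^-$, we use for a time $2m$ the current $j^*$ restricted to $[-m,m]$. The difference between $\bar u$ and the shifted instanton solves the homogeneous heat equation, so it remains $O(\e^2)$. For $\bar p$ we take the shifted $p^*$, cut off smoothly on the first and last unit intervals. Then $|\bar j-\partial_pH(\bar y,\bar p)|=O(\e^2)$. We end within $O(\e^2)$ of an equilibrium other than $u^-$, and continue from there.

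If $e$ is unstable, we use the currents $F_i(\bar y_i)+\e$ for one unit of time, and then the averaged flow. By Lemma \ref{comp}, the flow starts above $e+c\e\varsigma$. For small $\kappa_0>0$, the operator $\D+\sum_i(F_i'(e(z_i))-\kappa_0)\delta_{z_i}$ has a principal eigenvalue $\lambda>0$, with an eigenfunction $\phi$ comparable to $\varsigma$. For small $c',a>0$, the function $e+(c'\e\exp(\lambda t)\wedge a)\phi$ is a subsolution of the averaged equation lying below $\bar u$. So after a time $m$ the flow remains above $e+a\phi$. Within a further time $Cm$, it comes within $\e^2$ of an equilibrium $e'$. For small $\e$ we have $e'\geq e+a\phi$, and we continue from $e'$.

Since the equilibria are finite in number and $u^-$ is the smallest, the construction stops at a time $T\leq Cm$, and it uses the instanton at most once. Hence $\bar S-\sqrt\e\bar J\leq V-\sqrt\e(W-2\delta)$ for small $\e$. By Theorem \ref{LD}(ii), from every initial state,
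\[
\PP(\tau^\e\leq Cm)\geq\exp\big(-V/\e+(W-3\delta)/\sqrt\e\big).
\]
By the Markov property,
\begin{equation}\label{up}
\EE(\tau^\e)\leq\exp\big(V/\e-(W-4\delta)/\sqrt\e\big).
\end{equation}

\medskip\noindent\emph{Lower bound on $\tau^\e$.} Fix $\eta<\min(\eta_0/8,\,{\rm dist}(\FF,D)/2)$ and put $T=(n_\eta+1)m$. Call \emph{long stay} a stay of length $m$ and radius $\eta_0/2$. Let $\mathcal A$ be the set of trajectories on $[0,T]$ for which $[0,m]$ is a long stay at $u^-$ and which, during $[m,T]$, do one of the following:
\begin{enumerate}
\item they have no long stay;
\item they have a long stay at an equilibrium other than $u^-$;
\item they meet $\FF$.
\end{enumerate}
We claim that, for small $\e$ and from every initial state,
\begin{equation}\label{PA}
\PP(u^\e\in\mathcal A)\leq\exp\big(-V/\e+(W+2\delta)/\sqrt\e\big).
\end{equation}
By Theorem \ref{LD}(i), it is enough to exclude the existence, along a sequence $\e\to0$, of $R$-regular paths $\bar u$ within $\eta$ of $\mathcal A$, with action at most $M+1$, such that
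\begin{equation}\label{contra}
S(\bar u)-\sqrt\e J(\bar u)\leq V-\sqrt\e(W+\delta).
\end{equation}
Such a path is within $2\eta$ of an element of $\mathcal A$. This element is not of the first kind, by Lemma \ref{stay}(a) applied to $\bar u$. If it is of the second kind, $\bar u$ is an $m$-transition. If it is of the third kind, $\bar u$ is outside $D$ at some time. We then replace the rest of $\bar u$ by the averaged flow, run for a time $Cm$, and again obtain an $m$-transition. By (\ref{JS}), this increases the left side of (\ref{contra}) by at most $C\e T$.

By (\ref{JS}) and (\ref{contra}), these transitions satisfy $(S-V)_+\lesssim\sqrt\e$. Their lengths are $O(m)$. So Lemma \ref{compact} gives $J\leq W+o(1)$ along a subsequence, while Lemma \ref{trans} gives $S\geq V-o(\sqrt\e)$. This contradicts (\ref{contra}) and proves (\ref{PA}).

Now start from $u_0\in D$. By (\ref{small}), (\ref{JS}) and Theorem \ref{LD}(i), with probability tending to one $u^\e$ remains within $2\eta$ of $\Phi_tu_0$ on $[0,2m]$. On this event $[m,2m]$ is a long stay at $u^-$ and $\tau^\e>2m$. Suppose in addition that $\tau^\e\leq t$, and let $k$ be the last integer not exceeding $\tau^\e$ at which a long stay at $u^-$ begins. Then $k+m<\tau^\e$. Either $\tau^\e\leq k+T$, or $[k+m,k+T]$ contains no long stay at $u^-$. In both cases $u^\e_{k+\cdot}\in\mathcal A$. By the Markov property and (\ref{PA}),
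\[
\PP(\tau^\e\leq t)\leq o(1)+(t+1)\exp\big(-V/\e+(W+2\delta)/\sqrt\e\big).
\]
This tends to zero for $t=\exp(V/\e-(W+3\delta)/\sqrt\e)$. Together with (\ref{up}) and Markov's inequality, this proves both statements of the theorem, since $\delta$ is arbitrary. \qed

\section{Example}\label{Ex}

We first check that the barrier is finite for Ohmic currents.

\begin{proposition}\label{finite}
Assume (A1). If all currents are non-increasing in $y$ and there is an equilibrium $e\neq u^-$, then $V<\infty$.
\end{proposition}
\begin{proof}
Let $G_i^+=\max_\xi G_i(\xi,\cdot)$, so that $G_i^+\geq F_i+c$. A Perron eigenvalue is at least as large as each diagonal entry, so $L_i(y,G_i^+(y))$ is bounded. Let $u$ and $u'$ be the paths with currents $G^+$ started from $u^-$ and from $e$. By Lemma \ref{comp}, which does not use (A2), $u'_t\geq e+c\varsigma$ for $t\geq1$, and $u_{t+1}\geq u'_{t+1}-C\|u_t-u'_t\|\varsigma$. Since $G^+$ is non-increasing, $\|u_t-u'_t\|\to0$. Thus $u_t\geq e$ for large $t$, and then $u_t\notin D$.
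\end{proof}

Consider a two-state channel, as in the Morris-Lecar example of \cite{GT2}. It opens at rate $\alpha(y)$ and closes at rate $\beta(y)$. It carries no current when closed and the current $g(y)>0$ when open. Let $\rho$ be the ratio of the open to the closed component of $\varphi$. The eigenvalue problem reads
\begin{equation}\label{rho}
H=\alpha(\rho-1),\qquad p=\frac\alpha g(\rho-1)+\frac\beta g\Big(1-\frac1\rho\Big).
\end{equation}
The tilted chain has rates $\alpha\rho$ and $\beta/\rho$. Let $\lambda$ be their sum. The square root in (\ref{Theta}) multiplies centered functions by $\sqrt\lambda$, so $\Theta=\frac12\alpha\beta g\lambda^{-3/2}\partial_y\log\rho$. Differentiating (\ref{rho}) in $y$ at fixed $p$, we find
\begin{equation}\label{twostate}
\Theta(y,p)=-\frac{\alpha\beta g^2(\rho-1)}{2\lambda^{5/2}}\Big[\Big(\frac\alpha g\Big)'+\frac1\rho\Big(\frac\beta g\Big)'\Big].
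\end{equation}

Take $N=1$, $z_1=1/2$ and the Ohmic current $g(y)=16(1-y)$. Outside $[-0.1,0.9]$, modify $g$ so that it is smooth, bounded, positive and non-increasing. Let
\[
\alpha(y)=\vartheta(y)\,e^{20y-8},\qquad\beta(y)=\vartheta(y),
\]
where $\vartheta$ is smooth and positive. The averaged equation does not depend on $\vartheta$.

\begin{proposition}
This model satisfies (A1) and (A2). We have $W<0$ for $\vartheta=1$ and $W>0$ for $\vartheta(y)=e^{-30y}$. In particular, $e^{-V/\e}\EE(\tau^\e)$ grows faster than any power of $1/\e$ in the first case, and decays faster than any power of $\e$ in the second.
\end{proposition}
\begin{proof}
Assumption (A1) is clear. The equilibria are the tent functions whose height $y$ solves $F(y)=4y$, where $F=g\alpha/(\alpha+\beta)$. Such an equilibrium is hyperbolic if the root is simple, and stable if $F'(y)<4$. All roots lie in $]0,0.8[$, where the equation becomes
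\[
f(y):=\log\frac{4-5y}y+20y-8=0.
\]
The derivative $f'$ is strictly concave with $f'''<0$, so $f$ has at most three zeros counted with multiplicity. We have $f(0+)=+\infty$, $f(0.1)<0$, $f(0.5)>0$ and $f(0.8-)=-\infty$. So there are exactly three zeros, all simple. At the smallest one $F(y)-4y$ changes from positive to negative, so $u^-$ is stable. With Proposition \ref{finite}, this proves (A2).

Along an instanton $0\leq j\leq g(y)$. Comparison with the closed channel and with the open channel gives $0\leq y\leq0.8$. On this interval, the derivatives of $\alpha/g$ and $\beta/g$ are both positive if $\vartheta=1$. They are both negative if $\vartheta=e^{-30y}$, because $-g'/g\leq5$. By Proposition \ref{inst}, $0\leq p\leq C$, and (\ref{rho}) gives $\rho-1\geq cp$. So (\ref{twostate}) yields $\Theta\leq-cp$ in the first case and $\Theta\geq cp$ in the second. Finally $V\leq C\int p^2dt\leq C\int p\,dt$. Hence all instantons satisfy $J\leq-cV$ in the first case and $J\geq cV$ in the second. The last statement follows from Theorem \ref{main}.
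\end{proof}

\begin{thebibliography}{99}
\bibitem{Austin} T. D. Austin, The emergence of the deterministic Hodgkin-Huxley equations as a limit from the underlying stochastic ion-channel mechanism, \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{BG} N. Berglund and B. Gentz, Sharp estimates for metastable lifetimes in parabolic SPDEs: Kramers' law and beyond, \emph{Electron. J. Probab.} 18 (2013).
\bibitem{Bressloff} P. C. Bressloff, Path integrals for stochastic hybrid reaction-diffusion processes, arXiv:2103.07759.
\bibitem{BF} P. C. Bressloff and O. Faugeras, On the Hamiltonian structure of large deviations in stochastic hybrid systems, arXiv:1410.2152.
\bibitem{BR} E. Buckwar and M. G. Riedler, An exact stochastic hybrid model of excitable membranes including spatio-temporal evolution, \emph{J. Math. Biol.} 63 (2011).
\bibitem{CW} C. C. Chow and J. A. White, Spontaneous action potentials due to channel fluctuations, \emph{Biophys. J.} 71 (1996).
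\bibitem{DS} E. B. Davies and B. Simon, Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians, \emph{J. Funct. Anal.} 59 (1984).
\bibitem{FGR} A. Faggionato, D. Gabrielli and M. Ribezzi Crivellari, Averaging and large deviation principles for fully-coupled piecewise deterministic Markov processes and applications to molecular motors, \emph{Markov Process. Related Fields} 16 (2010).
\bibitem{FWL} A. A. Faisal, J. A. White and S. B. Laughlin, Ion-channel noise places limits on the miniaturization of the brain's wiring, \emph{Curr. Biol.} 15 (2005).
\bibitem{FMM} W.-T. L. Fan, J. A. McGinnis and Y. Mori, Strong convergence with error estimates for a stochastic compartmental model of electrophysiology, arXiv:2502.02518.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{GT1} A. Genadot and M. Thieullen, Averaging for a fully coupled piecewise-deterministic Markov process in infinite dimensions, \emph{Adv. in Appl. Probab.} 44 (2012).
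\bibitem{GT2} A. Genadot and M. Thieullen, Multiscale piecewise deterministic Markov process in infinite dimension: central limit theorem and Langevin approximation, arXiv:1211.1894.
\bibitem{HL} M. Hairer and X.-M. Li, Generating diffusions with fractional Brownian motion, \emph{Comm. Math. Phys.} 396 (2022).
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, \emph{Mach. Learn.} 69 (2007).
\bibitem{KN} J. P. Keener and J. M. Newby, Perturbation analysis of spontaneous action potential initiation by stochastic ion channels, \emph{Phys. Rev. E} 84 (2011).
\bibitem{Kifer} Y. Kifer, Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging, \emph{Mem. Amer. Math. Soc.} 201 (2009).
\bibitem{LK} S. D. Lawley and J. P. Keener, A new derivation of Robin boundary conditions through homogenization of a stochastically switching boundary, \emph{SIAM J. Appl. Dyn. Syst.} 14 (2015).
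\bibitem{NBK} J. M. Newby, P. C. Bressloff and J. P. Keener, Breakdown of fast-slow analysis in an excitable system with channel noise, \emph{Phys. Rev. Lett.} 111 (2013).
\bibitem{QY} H. Qian and G. Yin, Moderate deviations for semilinear stochastic evolution equations in fast Markovian environments, arXiv:2611.19769.
\bibitem{RTW} M. G. Riedler, M. Thieullen and G. Wainrib, Limit theorems for infinite-dimensional piecewise deterministic Markov processes. Applications to stochastic excitable membrane models, \emph{Electron. J. Probab.} 17 (2012).
\bibitem{SS} M. Salins and K. Spiliopoulos, Metastability and exit problems for systems of stochastic reaction-diffusion equations, \emph{Ann. Probab.} 49 (2021).
\bibitem{Szabo} A. Szabo, D. Shoup, S. H. Northrup and J. A. McCammon, Stochastically gated diffusion-influenced reactions, \emph{J. Chem. Phys.} 77 (1982).
\bibitem{Zinkevich} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, \emph{Proc. 20th ICML} (2003).
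\end{thebibliography}

\end{document}
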